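# Optimal Worst-Case Memorization by Hyperplane Covers and Shallow Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hyperplanes are needed to cover a given subset of $\{0,1\}^n$ and no other vertex, and how many threshold neurons a single hidden layer needs to compute a given Boolean function. In both models we prove that $(1+o(1))\,2^n/n^2$ suffice for **every** function, which matches the counting lower bound. This settles Füredi's problem on the asymptotics of exact hyperplane covers, for which the best previous bound was $O(2^n/n^2)$. The main ingredient is a sharp bound on the largest hyperplane section of the cube that lies inside an arbitrary dense set.

## 1 Introduction

A threshold neuron computes one of at most $2^{n^2}$ functions on $\{0,1\}^n$. A network with one hidden layer therefore needs about $2^n/n^2$ neurons to compute some Boolean functions. The same count applies to *exact hyperplane covers*, which are families of hyperplanes whose union meets the cube in exactly a prescribed set [2].

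In 2016, Füredi asked for the asymptotics of $\mathrm{ec}(n)$, the number of hyperplanes required by the hardest set. Aaronson et al. [1] record the question and give the bounds $2^n/n^2\le \mathrm{ec}(n)\le 2^{n+1}/n$, crediting the constant in the lower bound to Alon. A recent preprint [8] determines the order of magnitude, $\mathrm{ec}(n)=O(2^n/n^2)$. The remaining question is whether every set, however it is arranged, can be stored at the full rate of $n^2$ bits per hyperplane.

Harel et al. [10] met a similar issue in their work on tempered overfitting. They needed a deep network that stores any $N$ labels, $N_1$ of them positive, in essentially $\log\binom N{N_1}$ binary weights. They treat the weights as the seed of a *hitting set generator*, which has to match the labels on just one seed. The labels are split into blocks, and each block gets a private seed about as long as its information content. All other randomness is shared among the blocks, so its cost is negligible.

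Their network spends several layers decoding the seed, and a hyperplane has no decoder. We show that the idea can nevertheless be carried out inside one hyperplane, with the vertices that span it serving as the private seeds.

We obtain three results.

- Every subset of the cube of density $2^{-h}$, for a wide range of $h$, contains a hyperplane section of the cube with $(1-o(1))\,n^2/h$ points (Section 3).
- $\mathrm{ec}(n)=(1+o(1))\,2^n/n^2$ (Section 4.1).
- The least width at which one hidden threshold layer computes all Boolean functions is also $(1+o(1))\,2^n/n^2$ (Section 4.2).

## 2 Setting

**Notation.** Logarithms, entropy $H$ and mutual information $I$ are in base 2, and $\ln$ is the natural logarithm. Norms are Euclidean and projections are orthogonal. We write $\mathrm{aff}$ for the real affine hull and $\mathbb I\{\cdot\}$ for an indicator. The density of $G\subseteq\{0,1\}^n$ is $|G|/2^n$.

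### 2.1 Data model: Partial Boolean functions

Let $f:\{0,1\}^n\to\{0,1,\star\}$, where $\star$ marks an unconstrained input. Write $N_0=|f^{-1}(0)|$, $N_1=|f^{-1}(1)|$ and $N=N_0+N_1$. We assume nothing about $f$, and all asymptotic bounds are uniform in $f$.

### 2.2 Models: Hyperplane covers and shallow threshold networks

**Definition 2.1 (Exact cover number).** $\mathrm{ec}(f)$ is the least number of affine hyperplanes in $\mathbb R^n$ whose union contains $f^{-1}(1)$ and misses $f^{-1}(0)$.

**Definition 2.2 (Width).** A threshold neuron computes $\mathbb I\{\varphi(x)>0\}$ for a real affine function $\varphi$. The width $\mathrm{wd}(f)$ is the least $k$ for which a threshold neuron, applied to the outputs of $k$ threshold neurons, agrees with $f$ on $f^{-1}(\{0,1\})$.

We write $\mathrm{ec}(n)$ and $\mathrm{wd}(n)$ for the maxima over all $f$.

**Definition 2.3 (Sections).** A nonempty set $F\subseteq\{0,1\}^n$ is a *section* if $F=\mathrm{aff}(F)\cap\{0,1\}^n$.

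A section other than the whole cube is cut out by one hyperplane, namely a generic hyperplane containing $\mathrm{aff}(F)$. A Cartesian product of sections is a section.

**Remark 2.4 (Counting bounds).** A section cut out by a hyperplane is determined by $n$ of its points, with repetitions allowed. So there are at most $2^{n^2}$ of them. For $n\ge2$ there are also at most $2^{n^2}$ threshold functions on the cube, and at most $2^{nk+1}$ on any $2^n$ points of $\mathbb R^k$ [3, 5]. Hence every domain of size $N$ has labelings $f,f'$ with $N_1$ ones such that
$$\mathrm{ec}(f)\ge\frac{\log\binom N{N_1}}{n^2},\qquad \mathrm{wd}(f')\ge\frac{\log\binom N{N_1}-1}{n^2+n}.$$

## 3 Finding a large section in a dense set

Both upper bounds come from the following theorem. Each point of a set of density $2^{-h}$ accounts for $h$ bits, so the theorem says that one hyperplane can always use nearly all of its $n^2$ bits.

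**Theorem 3.1 (Large sections).** Fix $\eta\in(0,1)$. For all sufficiently large $n$ and all $h$ with $\frac12\log\log n\le h\le\sqrt n$, every $G\subseteq\{0,1\}^n$ of density at least $2^{-h}$ contains a section with at least $(1-\eta)\,n^2/h$ points.

The proof is in Appendices A–C.

**Proof idea.** Split a vertex into a short *column* $b$ and a long *row* $y$, and sample $m$ columns from a random row of $G$. Any row containing all these columns is a seed that hits a conjunction of $m$ conditions. It contributes $m$ points and uses one dimension. The columns are shared by a batch of $\Omega(n)$ rows, and use only $o(n)$ dimensions. Ideally we would take $m\approx n/h$ and about $n$ rows. For arbitrary $G$ there are two obstacles.

First, the hitting rows may all lie near a few translates of the subspace we have already used. We show that the columns then carry redundant information about the row, which makes larger $m$ affordable. We start with large $m$ and reduce it whenever new directions run out. The chain rule bounds the average of $1/m$, and convexity shows that nothing is lost overall.

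Second, the affine hull of the rows may contain other vertices. Odlyzko's theorem [17] excludes this for uniformly random rows, but our rows come from exponentially sparse sets that depend on $G$. We place a sub-Gaussian measure on each such set. For a vertex to be a combination of many samples, a long sequence of exponentially unlikely events must then occur.

Theorem 3.1 has two consequences, proved in Appendix D.

**Lemma 3.2 (Sparse sets).** Every set of density at most $2/\log n$ is a union of $o(2^n/n^2)$ sections.

For dense sets, let $s$ be the largest integer of the form $2^k-1$ with $s\le\sqrt n$. Let $\mathcal C\subseteq\{0,1\}^s$ be the Hamming code, whose balls of radius one partition $\{0,1\}^s$. Write inputs as $(x',x)\in\{0,1\}^s\times\{0,1\}^{n-s}$, and call an input *central* if $x'\in\mathcal C$. A *box* is a set $A\times F$, where $A$ is a nonempty set of neighbors of one codeword and $F$ is a section of $\{0,1\}^{n-s}$.

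**Lemma 3.3 (Choosing one box).** Fix $\eta\in(0,\frac12)$ and let $n$ be sufficiently large. Let $U\subseteq f^{-1}(1)$ be a set of at least $2^n/\log n$ non-central inputs, and put $p=|U|/(|U|+N_0)$. Then some box misses $f^{-1}(0)$ and contains at least
$$\frac{(1-2\eta)\,n^2}{\log(1/p)+2\eta}$$
points of $U$.

## 4 Optimal size of covers and networks

The proofs for this section are in Appendix D.

### 4.1 Exact hyperplane covers

**Theorem 4.1 (Optimal covers).** Every $f:\{0,1\}^n\to\{0,1,\star\}$ satisfies
$$\mathrm{ec}(f)\le\frac{\log\binom N{N_1}+o(2^n)}{n^2}.$$
Consequently, $\mathrm{ec}(n)=(1+o(1))\,2^n/n^2$.

### 4.2 Networks with one hidden layer

The indicator of a hyperplane takes two neurons, so a direct simulation of the cover loses a factor of two. The product form of the boxes lets us avoid this loss.

**Theorem 4.2 (Optimal width).** Every $f:\{0,1\}^n\to\{0,1,\star\}$ satisfies
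$$\mathrm{wd}(f)\le\frac{\log\binom N{N_1}+o(2^n)}{n^2}.$$
Consequently, $\mathrm{wd}(n)=(1+o(1))\,2^n/n^2$.

### 4.3 Discussion

By Remark 2.4, both bounds are tight up to $o(2^n/n^2)$ for every domain and every $N_1$.

**Proof idea.** We choose boxes greedily, allowing points to be covered more than once. When $i$ positive inputs remain, covering one of them costs about $\log\frac{N_0+i}{i}$ bits. These costs sum to $\log\binom N{N_1}$. In the network, one neuron computes each box up to two errors. One error depends only on $x$, and the other is confined to central inputs. Both can be corrected for all boxes together with $o(2^n/n^2)$ neurons.

## 5 Related work

**Hyperplane covers.** Alon and Füredi [2] showed that the cube minus one vertex requires $n$ hyperplanes. The general upper bound of Aaronson et al. [1] uses subsets of Hamming spheres, as does the first factor of our boxes. The closest work is [8], which proves $\mathrm{ec}(n)=O(2^n/n^2)$ and hence also gives $\mathrm{wd}(n)=O(2^n/n^2)$. It begins by finding a section with about $n/10$ points in any set of $2^{n/2}$ vertices. Theorems 4.1 and 4.2 bring the leading constant down to its optimal value.

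**Threshold networks and memorization.** For unrestricted depth, Lupanov [14] showed that the hardest function needs $(2+o(1))\sqrt{2^n/n}$ threshold gates. The depth-two counting bound appears, for example, in [13]. Baum [4] memorized data with thin slabs, and Maass [15] and Sakurai [19] showed that a weight can store logarithmically many labels. Baldi and Vershynin [3] proved that width $k=2^{o(n)}$ gives $2^{(1+o(1))kn^2}$ functions. From Harel et al. [10] we take the scheme of private seeds and shared randomness, which they base on work of Hoza and Zuckerman [11]. We do not use their theorems.

**Techniques.** Sampling columns from a random row is a form of dependent random choice [9]. Our information inequality resembles the area theorems of coding theory [16]. For the columns we use Odlyzko's argument [17]; see also [12]. For the rows we combine exponential tilting, in the spirit of Eldan's measure decompositions [6], with distances to spans of other samples, a standard tool for random matrices [18].

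## 6 Extensions, limitations, and future work

The constants in Appendix B grow as a tower, so our $o(1)$ terms decay very slowly. Finding the second-order term of $\mathrm{ec}(n)$ would need a more efficient argument. Because of the additive error, our bounds give the leading constant only when $\log\binom N{N_1}=\Omega(2^n)$. Finally, we allow arbitrary real weights and make no claim about the time needed to find them.

## A Preliminaries and auxiliary results

We use the following observation several times. If $\lambda,\lambda'\ne0$, then
$$c,\quad c+\lambda,\quad c+\lambda',\quad c+\lambda+\lambda'\qquad\text{include at least three distinct values.}\tag{1}$$

**Lemma A.1 (Erdős [7]).** Let $\lambda_1,\dots,\lambda_k$ be nonzero reals and let $\xi$ be uniform in $\{0,1\}^k$. Then $\sum_i\lambda_i\xi_i$ takes any given value with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le\min\{\frac12,k^{-1/2}\}$.

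By this lemma and (1), when $k\ge2$ the sum lies in $\{0,1\}$ with probability at most $\rho_k:=\min\{\frac34,2k^{-1/2}\}$.

**Definition A.2 (Clean lists).** A list of vertices of a cube is *clean* if no real linear combination of them with two or more nonzero coefficients is a vertex.

The entries of a clean list are distinct, because $0$ is a vertex.

**Lemma A.3 (Gluing).** Suppose the concatenation of the nonempty lists $\mathcal B_1,\dots,\mathcal B_k$ is clean, and so is the concatenation of the nonempty lists $\mathcal Y_1,\dots,\mathcal Y_k$. Then $\bigcup_i\mathcal B_i\times\mathcal Y_i$ is a section with $\sum_i|\mathcal B_i||\mathcal Y_i|$ points.

*Proof.* Take an affine combination of these points that equals a vertex $(b,y)$. Group its coefficients by first component. By cleanness, one first component has total coefficient 1 and all others have total 0. This component is $b$, and it lies in some $\mathcal B_i$. Hence the coefficients on $\mathcal B_i\times\mathcal Y_i$ sum to 1, and those on every other product sum to 0. Grouping by second component shows in the same way that $y\in\mathcal Y_{i'}$, where the coefficients on $\mathcal B_{i'}\times\mathcal Y_{i'}$ sum to 1. So $i'=i$. ∎

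**Lemma A.4 (Sub-Gaussian tilt).** Let $\emptyset\ne S\subseteq\{0,1\}^d$ and $\beta>0$. There is a distribution $\nu$ on $S$, with all atoms at most $e^{\beta d}/|S|$, that has the following property. Let $\mu$ be its mean and let $v=y-\mu$ for $y\sim\nu$. For every $\theta\ne0$, every $\xi\ge0$ and every projection $\Pi$ of rank at most $k$,
$$\mathbb P(|\langle\theta,v\rangle|\ge \xi)\le2e^{-\beta \xi^2/(2\|\theta\|^2)},\tag{2}$$
$$\mathbb P(\|\Pi v\|^2\ge \xi)\le2^{k/2}e^{-\beta \xi/4}.\tag{3}$$

*Proof.* Put $\Lambda(\theta)=\ln\sum_{y\in S}e^{\langle\theta,y\rangle}$. This function grows at most linearly, so $\Lambda(\theta)-\|\theta\|^2/(2\beta)$ has a global maximizer $\theta_0$. Let $\nu(y)\propto e^{\langle\theta_0,y\rangle}$.

Stationarity gives $\theta_0=\beta\mu$. Thus $\langle\theta_0,y\rangle\in[0,\beta d]$, which bounds the atoms. Maximality gives
$$\ln\mathbb E\,e^{\langle\theta,v\rangle}=\Lambda(\theta_0+\theta)-\Lambda(\theta_0)-\langle\theta,\mu\rangle\le\|\theta\|^2/(2\beta),$$
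and (2) follows by the Chernoff bound. For an independent standard Gaussian vector $g$,
$$\mathbb E\,e^{\beta\|\Pi v\|^2/4}=\mathbb E\,e^{\sqrt{\beta/2}\,\langle\Pi g,v\rangle}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{k/2}.$$
Markov's inequality gives (3). ∎

**Lemma A.5 (Noisy projections).** For every $\gamma\in(0,1)$ there is $\sigma\in(0,1)$ such that the following holds. Let $V\subseteq\mathbb R^d$ be a subspace of dimension $j$, and let $P$ be the projection onto $V^\perp$. Let $Y$ be any random vertex of $\{0,1\}^d$ and $g$ an independent standard Gaussian vector. Then
$$H(Y\mid PY+\sigma g)\le j+2\gamma d.$$

*Proof.* Let $k=d-j-\lfloor\gamma d\rfloor$. The claim is trivial if $k\le0$. Otherwise, choose coordinates $i_1,\dots,i_k$ in turn. At step $l$, let $\Pi$ project onto the orthogonal complement of $V+\mathrm{span}(e_{i_1},\dots,e_{i_{l-1}})$. Since $\sum_i\|\Pi e_i\|^2=\mathrm{rank}\,\Pi>\gamma d$, we can choose $i_l$ with $\|\Pi e_{i_l}\|^2>\gamma$. The unit vector $u_l=\Pi e_{i_l}/\|\Pi e_{i_l}\|$ lies in $V^\perp$, vanishes at $i_1,\dots,i_{l-1}$, and exceeds $\sqrt\gamma$ at $i_l$.

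Reveal the unchosen coordinates of $Y$, at a cost of at most $j+\gamma d$ bits. Then reveal $Y_{i_k},\dots,Y_{i_1}$ in this order. Just before $Y_{i_l}$ is revealed, the number $\langle u_l,PY+\sigma g\rangle$ and the known coordinates determine $(u_l)_{i_l}Y_{i_l}+\sigma\langle u_l,g\rangle$. So $Y_{i_l}$ can be guessed with error probability at most $e^{-\gamma/(8\sigma^2)}$. For small $\sigma$, Fano's inequality bounds its conditional entropy by $\gamma$. The chain rule finishes the proof. ∎

## B Choosing clean rows from sparse sets

Fix $\gamma,\epsilon\in(0,1)$ and define
$$\beta=\gamma/2,\qquad\tau=\beta\epsilon^2/32,\qquad K=\lfloor1/\tau\rfloor,\qquad L(u)=\lceil4^{(u+1)/\tau}\rceil,$$
$$r_0=1,\qquad r_{k+1}=r_k+L(r_k),\qquad r=r_K.$$
None of these depends on $d$. In this appendix $d$ is sufficiently large, and implied constants depend only on $\gamma$ and $\epsilon$.

Consider a linearly independent list of *old rows* in $\{0,1\}^d$. Let $V$ be its span and $P$ the projection onto $V^\perp$.

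**Definition B.1 (Spread sets and generic rows).**

- A set $S\subseteq\{0,1\}^d$ is *separated* if $\|P(y-y')\|\ge\epsilon\sqrt d$ for all distinct $y,y'\in S$. It is *spread* if also $|S|\ge2^{\gamma d}$.
- A *cell* of a collection of rows is a maximal set of coordinates on which each of these rows is constant. A cell is *large* if it has at least $d^{3/4}$ coordinates.
- A row is *generic* if it is nonconstant on every large cell of every collection of at most $r$ old rows.

**Lemma B.2 (One batch).** Every spread set contains rows $y_1,\dots,y_t$, where $t=\lceil\tau d\rceil$, with the following properties.

1. They are linearly independent modulo $V$.
2. Let $1\le u\le r$ and let $z_1,\dots,z_u$ be any vertices. If $\sum_i\lambda_iy_i\in V+\mathrm{span}(z_1,\dots,z_u)$, then fewer than $L(u)$ of the $\lambda_i$ are nonzero.
3. Take at most $r$ old rows and at most $r$ of the new rows. Within some cell of these old rows, these new rows show every $0/1$ pattern on at least $d^{3/4}$ coordinates.

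*Proof.* Sample $y_1,\dots,y_t$ independently from the distribution of Lemma A.4, and put $v_i=y_i-\mu$. We show that all three properties hold with probability $1-e^{-\Omega(d)}$.

At most one point of a separated set satisfies $\|P(y-\mu)\|<\epsilon\sqrt d/2$, and every atom is at most $e^{\gamma d/2}2^{-\gamma d}$. Therefore
$$\mathbb P\big(\|Pv_i\|^2<\epsilon^2d/4\big)\le e^{-\Omega(d)}.\tag{4}$$

**Property 1.** For nonempty $I\subseteq[t]$, let $P_I$ project onto the orthogonal complement of
$$V+\mathbb R\mu+\mathrm{span}(v_i:i\notin I).$$
It is independent of $(v_i)_{i\in I}$, and $P-P_I$ is a projection of rank at most $t$. By (3), for $i\in I$,
$$\mathbb P\big(\|(P-P_I)v_i\|^2\ge\epsilon^2d/8\big)\le2^{t/2}e^{-\tau d}=e^{-\Omega(d)}.$$
With (4), this gives $\|P_Iv_i\|^2\ge\epsilon^2d/8$ except with probability $e^{-\Omega(d)}$.

Now let $|I|\le L(r)$ and let $i,l\in I$ be distinct. Condition on all samples except $v_l$ and apply (2) with $\theta=P_Iv_i$, whose squared norm is at most $d$. This gives $|\langle P_Iv_i,P_Iv_l\rangle|\le\epsilon^2d/(16|I|)$ except with probability $e^{-\Omega(d)}$.

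There are polynomially many such $I$. So, with probability $1-e^{-\Omega(d)}$, diagonal dominance of the Gram matrices gives
$$\Big\|P_I\sum_{i\in I}\lambda_iv_i\Big\|^2\ge\frac{\epsilon^2d}{16}\sum_{i\in I}\lambda_i^2\qquad\text{for all }\lambda\text{ and all }1\le|I|\le L(r).\tag{5}$$
The case $|I|=1$ implies Property 1.

**Property 2.** Assume (5). Put $T=\mathrm{span}(z_1,\dots,z_u)$ and $L=L(u)$. Suppose $w=\sum_i\lambda_iy_i\in V+T$ has at least $L$ nonzero coefficients.

For any set $I$ of $k\le L$ indices from the support, the vector $w_I=P_Iw=P_I\sum_{i\in I}\lambda_iv_i$ is a nonzero element of $P_IT$. Moreover,
$$\|w_I\|^2=\sum_{i\in I}\lambda_i\langle w_I,v_i\rangle\le\Big(k\sum_{i\in I}\lambda_i^2\Big)^{1/2}\max_{i\in I}|\langle w_I,v_i\rangle|.$$
By (5), some $i\in I$ has $\langle w_I/\|w_I\|,v_i\rangle^2\ge\epsilon^2d/(16k)$.

Start with any $L$ indices from the support and repeatedly remove such an index. This produces distinct indices $i_L,\dots,i_1$ such that, with $I_k=\{i_1,\dots,i_k\}$,
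$$\big\|\mathrm{proj}_{P_{I_k}T}\,v_{i_k}\big\|^2\ge\frac{\epsilon^2d}{16k}\qquad(k=1,\dots,L).\tag{6}$$

Condition (6) does not involve $\lambda$, so we can bound it by a finite union, without conditioning on (5). Fix $z_1,\dots,z_u$ and $i_1,\dots,i_L$. Reveal the samples outside $I_L$, and then reveal $v_{i_L},\dots,v_{i_1}$ in this order. The subspace $P_{I_k}T$ has dimension at most $u$ and is known before $v_{i_k}$ is revealed. By (3), the probability of (6) is at most
$$\prod_{k=1}^L2^{u/2}e^{-\tau d/(2k)}\le2^{uL/2}L^{-\tau d/2}\le2^{uL/2}\,2^{-(u+1)d}.$$
For each $u\le r$ there are at most $2^{ud}t^L$ choices of vertices and indices. The total probability is $e^{-\Omega(d)}$.

**Property 3.** By (4), $\sum_c\mu_c(1-\mu_c)=\mathbb E\|v_1\|^2\ge\epsilon^2d/8$. Hence at least $\epsilon^2d/4$ coordinates $c$ satisfy $\epsilon^2/16\le\mu_c\le1-\epsilon^2/16$. Given at most $r$ old rows, one of their cells contains at least a $2^{-r}$ fraction of these coordinates. Let $C$ be the set of these coordinates in that cell.

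Fix at most $r$ new indices and a pattern. Reveal the corresponding samples one at a time, and after each one delete from $C$ the coordinates that disagree with the pattern. At each step the expected number of survivors is at least $\epsilon^2|C|/16$. Apply (2) with $\theta$ the indicator vector of $C$. As long as $|C|=\Omega(d)$, at least $\epsilon^2|C|/32$ coordinates survive, except with probability $e^{-\Omega(d)}$. After at most $r$ steps $\Omega(d)$ coordinates remain, which is more than $d^{3/4}$. A union bound over the polynomially many choices finishes the proof. ∎

**Lemma B.3 (Many batches).** Start with the empty list and repeatedly append a batch given by Lemma B.2. Suppose each batch consists of rows that are generic for the list preceding it. Then there are at most $K$ batches, and the final list is linearly independent and clean.

*Proof.* Property 1 gives linear independence, so there are at most $d/t\le1/\tau$ batches. Suppose a vertex $z$ is a combination of the rows with at least two nonzero coefficients.

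We first bound the support. We claim that $z$ and the support rows in the last $k$ batches together number at most $r_k$. This holds for $k=0$. Assume it for $k$, and consider the batch just before those $k$. Its contribution to the combination lies in the span of the earlier batches and at most $r_k$ vertices. By Property 2, it has fewer than $L(r_k)$ support rows, which proves the claim for $k+1$. So the whole support has fewer than $r$ rows.

Consider the last batch that meets the support. If it has two or more support rows, then Property 3 and (1) show that the coordinates of $z$ take three distinct values, which is impossible. So $z=\lambda y+w$, where $\lambda\ne0$, $y$ is in that batch, and $w$ is a combination of earlier rows with nonempty support.

Apply Property 3 to the last batch that meets the support of $w$. It shows that the support rows of $w$ have two large cells on which $w$ takes different values $w_0$ and $w_1$. Since $y$ is generic, it is nonconstant on both cells. Thus $z$ takes all the values $w_0,\ w_0+\lambda,\ w_1,\ w_1+\lambda$, which is again impossible by (1). ∎

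## C Constructing a large section (proof of Theorem 3.1)

**Parameters.** Put $Q=\lceil12/\eta\rceil$, $R=Q^2$ and $\gamma=1/(7R^2)$. Take $\sigma$ from Lemma A.5, put $\epsilon=\sigma\sqrt\gamma$, and take the constants of Appendix B. Let $a=\lceil\eta n/4\rceil$, $d=n-a$ and $h'=h+1$. Let $M$ be the largest multiple of $R!$ that is at most $Qd/h'$. Then $M=(1-o(1))Qd/h$ and $M=o(n)$, uniformly in $h$.

Write vertices as $(b,y)\in\{0,1\}^a\times\{0,1\}^d$, and let $G_y=\{b:(b,y)\in G\}$. At least a $2^{-h'}$ fraction of the rows $y$ satisfy $|G_y|\ge2^{a-h'}$. Let $Y$ be uniform among these rows. Given $Y$, let $B_1,B_2,\dots$ be independent and uniform in $G_Y$. Write $B_{\le m}=(B_1,\dots,B_m)$ and $\psi(m)=I(Y;B_{\le m})$. Then
$$H(Y)\ge d-h',\qquad\psi(m)\le ma-m(a-h')=mh'.\tag{7}$$

For any list of old rows, at most $(2d+1)^r$ cells enter the definition of a generic row. Therefore
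$$\mathbb P(Y\text{ is not generic})\le2^{h'}(2d+1)^r\,2^{1-d^{3/4}}\le\gamma.\tag{8}$$

**Construction.** Given the current list of rows, call $(b_1,\dots,b_m)$ *rich* if
$$\{y:\ y\text{ is generic and }b_1,\dots,b_m\in G_y\}\tag{9}$$
contains a spread set. Start with no rows, and run through the levels $\ell=1,\dots,R$. At level $\ell$, put $m=M/\ell$ and repeat the following steps as long as $\mathbb P(B_{\le m}\text{ is rich})\ge\gamma$.

1. Draw a fresh list of columns $\mathcal B$ from the law of $B_{\le m}$ conditioned on being rich.
2. Apply Lemma B.2 to a spread subset of (9), and append the resulting batch $\mathcal Y$ to the list of rows.

By Lemma B.3, the process makes at most $K$ iterations in total, and its rows are linearly independent and clean. Let $F$ be the union of the products $\mathcal B\times\mathcal Y$. By construction $F\subseteq G$. Let $j_\ell$ be the number of rows at the end of level $\ell$.

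**Lemma C.1 (Information budget).** In every run of the construction,
$$\sum_{\ell=1}^R(d-j_\ell)\le(Q+1)d.$$

*Proof.* Fix $\ell$ and the list of rows at the end of level $\ell$. Let $P$ be the corresponding projection, let $m=M/\ell$, and let $Z=PY+\sigma g$ for an independent standard Gaussian vector $g$. By (7) and Lemma A.5,
$$J:=I(Y;Z)\ge d-j_\ell-3\gamma d.\tag{10}$$

For each list of $m$ columns that is not rich, fix a maximal separated subset of (9), and call its elements *centers*. There are fewer than $2^{\gamma d}$ centers. Every row $y$ in (9) has a center $y^*$ with $\|P(y-y^*)\|<\epsilon\sqrt d$.

Define a function $T$ of $(Y,B_{\le m})$ as follows. Set $T=0$ if $B_{\le m}$ is rich or $Y$ is not generic. Otherwise let $T\ge1$ be the index of a center for $Y$. The stopping rule and (8) give $\mathbb P(T=0)\le2\gamma$. Also $H(T)\le\gamma d+1$.

Condition on $(B_{\le m},T)$, which leaves $g$ independent of $Y$. If $T=0$, the information between $Y$ and $Z$ is at most $d$. If $T\ne0$, it is at most the expected relative entropy of $\mathcal N(PY,\sigma^2\mathrm{Id})$ with respect to $\mathcal N(Py^*,\sigma^2\mathrm{Id})$. This is at most $\epsilon^2d\log(e)/(2\sigma^2)<\frac34\gamma d$. Hence
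$$I(Y;Z\mid B_{\le m})\le H(T)+I(Y;Z\mid B_{\le m},T)\le4\gamma d.\tag{11}$$

Let $\chi(k)=I(Y;B_{\le k}\mid Z)$. Its increments
$$\chi(k+1)-\chi(k)=H(B_{k+1}\mid Z,B_{\le k})-H(B_1\mid Y)$$
are nonincreasing, because the $B_i$ are exchangeable given $Z$. Since $\chi(0)=0$, the ratio $\chi(k)/k$ is nonincreasing.

Expanding $I(Y;Z,B_{\le k})$ in two ways gives
$$\psi(k)=\chi(k)+J-I(Y;Z\mid B_{\le k}).$$
So $\psi(k)\le\chi(k)+J$ for every $k$, while $\psi(m)\ge\chi(m)+J-4\gamma d$ by (11).

Put $\Psi_0=0$ and $\Psi_\ell=\ell\,\psi(M/\ell)$. For $\ell\ge2$,
$$\Psi_\ell-\Psi_{\ell-1}\ge\ell\,\chi\Big(\frac M\ell\Big)-(\ell-1)\,\chi\Big(\frac M{\ell-1}\Big)+J-4\ell\gamma d\ge J-4\ell\gamma d.$$
The final bound also holds for $\ell=1$, since $\chi\ge0$. By (10),
$$\Psi_\ell-\Psi_{\ell-1}\ge d-j_\ell-7R\gamma d.$$

The numbers $\Psi_\ell$ do not depend on the rows chosen, so these inequalities telescope. By (7), $\Psi_R\le Mh'\le Qd$. Since $7R^2\gamma=1$, the lemma follows. ∎

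**Lemma C.2 (Clean columns).** With probability $1-o(1)$, the concatenation of the column lists is clean.

*Proof.* Call a list of $k$ vertices *bad* in either of two cases:

- it is minimally linearly dependent;
- it is linearly independent, $k\ge2$, and some combination with all coefficients nonzero is a vertex.

A list with no bad sublist is clean.

First consider $k\le KM=o(n)$ independent uniform vertices of $\{0,1\}^a$. In the first case, their entries on some $k-1$ coordinates determine the dependence up to scale. In the second case, their entries on some $k$ coordinates, together with the $k$ bits of the combination there, determine its coefficients. There are $2^{o(n)}$ choices of these coordinates and bits. In both cases all coefficients are nonzero. By Lemma A.1 and (1), each remaining coordinate independently satisfies the required condition with probability at most $\rho_k$. So the list is bad with probability at most $2^{o(n)}\rho_k^{a/2}$.

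Now index the actual columns by iteration and position, using indices from $[K]\times[M]$. Each iteration conditions on an event of probability at least $\gamma$. Given the past, any $k'$ specified columns of one iteration therefore take specified values with probability at most $\gamma^{-1}2^{(h'-a)k'}$. Consequently, the columns at $k$ specified indices exist and form a bad list with probability at most
$$\gamma^{-K}\,2^{h'k}\,2^{o(n)}\rho_k^{a/2}.$$

If $k\le n^{1/4}$, then $h'k=o(n)$ and $\rho_k\le\frac34$. If $k>n^{1/4}$, then $h'k\le KQd=O(n)$ and $\rho_k^{a/2}=2^{-\Omega(n\log n)}$. In both ranges the bound is $2^{-\Omega(n)}$. There are only $2^{KM}=2^{o(n)}$ sets of indices, so a union bound applies. ∎

**Size of the section.** Fix a run in which the columns are clean. Let $\ell_i$ be the level at which the $i$-th row was chosen, and set $\ell_i=R+1$ for $j_R<i\le d$. Lemma C.1 gives
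$$\sum_{i=1}^d\ell_i=d+\sum_{\ell=1}^R(d-j_\ell)\le(Q+2)d.$$
In particular at least one batch was chosen, so $F$ is a section by Lemma A.3. By Cauchy–Schwarz, $\sum_i1/\ell_i\ge d/(Q+2)$. A row of level $\ell$ contributes $M/\ell$ points, so
$$|F|\ge Md\Big(\frac1{Q+2}-\frac1{R+1}\Big)\ge(1-o(1))\Big(1-\frac3Q\Big)\frac{d^2}h\ge(1-o(1))\Big(1-\frac\eta4\Big)^3\frac{n^2}h.$$
For large $n$ this exceeds $(1-\eta)n^2/h$, which proves Theorem 3.1. ∎

## D From sections to covers and networks (proofs for Sections 3 and 4)

**Proof of Lemma 3.2.** Let $E$ be the set, which we may assume is nonempty. While $i\ge2^n/n^3$ of its points remain, apply Theorem 3.1 with $\eta=\frac12$ and $h=\log(2^n/i)$. Remove the resulting section, which has at least $n^2/(2\log(2^n/i))$ points. Cover the final points by singletons.

Share the unit cost of each removed section equally among its points. Number the points of $E$ in reverse order of removal, with the final singletons first. Point $i$ is removed when at least $i$ points remain, so its share is at most $2\log(2^n/i)/n^2$. The number of sections is therefore at most
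$$\frac{2^n}{n^3}+\frac2{n^2}\sum_{i=1}^{|E|}\log\frac{2^n}i\le\frac{2^n}{n^3}+\frac{2|E|}{n^2}\log\frac{e\,2^n}{|E|}=o\Big(\frac{2^n}{n^2}\Big).\qquad∎$$

**Proof of Lemma 3.3.** Let $q=\lceil\log^2n\rceil$ and $p'=2^{-\eta}p$. Choose $c\in\mathcal C$ and $x\in\{0,1\}^{n-s}$ uniformly. Call a neighbor $x'$ of $c$ *positive* if $(x',x)\in U$, and *negative* if $f(x',x)=0$. Let $\alpha$ and $\zeta$ count the positive and negative neighbors.

Since the code is perfect, $\mathbb E\alpha=(s+1)|U|/2^n$ and $\mathbb E\zeta\le(s+1)N_0/2^n$. Thus $p\,\mathbb E(\alpha+\zeta)\le\mathbb E\alpha$, and
$$\mathbb E\big[\alpha-q-p'(\alpha+\zeta)\big]\ge(1-2^{-\eta})\frac{s+1}{\log n}-q\ge1.$$
The variable in brackets is at most $s$, so it is positive with probability at least $1/s$.

Independently of $x$, order the neighbors of $c$ at random, and let $A$ be a prefix whose length is uniform in $[s]$. Suppose the variable above is positive. Among the $\alpha+\zeta$ positive or negative neighbors, the first $q$ are then all positive with probability at least $\big(\frac{\alpha-q}{\alpha+\zeta}\big)^q\ge(p')^q$. The prefix ends at the $q$-th of them with probability $1/s$.

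By averaging, we can fix $c$ and $A$ so that the set
$$G=\{x:\ A\times\{x\}\text{ has }q\text{ points of }U\text{ and misses }f^{-1}(0)\}$$
has density at least $(p')^q/s^2$. This is at least $2^{-h}$ for $h=q(\log(1/p)+2\eta)$. Since $p\ge1/\log n$, this $h$ is in the range of Theorem 3.1 for dimension $n-s$. We obtain a section $F\subseteq G$ with $|F|\ge(1-\eta)(n-s)^2/h\ge(1-2\eta)n^2/h$. The box $A\times F$ misses $f^{-1}(0)$ and contains $q|F|$ points of $U$. ∎

**Proof of Theorem 4.1.** A nonempty set $A$ of neighbors of a vertex is a section. Indeed, if an affine combination of them is a vertex, the coordinate flipped by each neighbor forces that neighbor's coefficient to be 0 or 1. So every box is a section other than the whole cube, and one hyperplane cuts it out.

Fix $\eta\in(0,\frac12)$, and let $U$ be the set of non-central positive inputs not yet covered. While $|U|\ge2^n/\log n$, add a box from Lemma 3.3, and share its unit cost equally among the points of $U$ that it covers.

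Number the non-central positive inputs in reverse order of covering, with the uncovered ones first. When point $i$ is covered we have $|U|\ge i$, and hence $1/p\le(N_0+i)/i$. The number of boxes is at most
$$\sum_{i=1}^{N_1}\frac{\log\frac{N_0+i}i+2\eta}{(1-2\eta)n^2}\le\frac{\log\binom N{N_1}+2\eta\,2^n}{(1-2\eta)n^2}.\tag{12}$$

The uncovered positive inputs, including the central ones, have density at most $1/\log n+1/(s+1)\le2/\log n$. Lemma 3.2 covers them exactly with $o(2^n/n^2)$ further hyperplanes. Since $\eta$ is arbitrary and $\log\binom N{N_1}\le2^n$, the upper bound follows. Remark 2.4 with $N=2^n$ and $N_1=2^{n-1}$ gives the matching lower bound on $\mathrm{ec}(n)$. ∎

**Proof of Theorem 4.2.** We use the boxes counted in (12). For a box $A\times F$ around the codeword $c$, define
$$\varphi'(x')=\tfrac32-\sum_{i=1}^s\omega_i\,\mathbb I\{x'_i\ne c_i\},$$
where $\omega_i=1$ if flipping coordinate $i$ of $c$ gives an element of $A$, and $\omega_i=2$ otherwise. On the cube, $\varphi'$ is affine, is at most $2s$ in absolute value, and is positive exactly on $A\cup\{c\}$.

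Choose an affine function $\varphi$ whose zero set in $\{0,1\}^{n-s}$ is $F$. Scale it so that its nonzero values on that cube exceed $2s$ in absolute value. Then a single neuron computes
$$\mathbb I\{\varphi(x)+\varphi'(x')>0\}=\mathbb I\{\varphi(x)>0\}+\mathbb I\{x'\in A\cup\{c\},\ x\in F\}.$$

Sum these neurons over all boxes. The first terms add up to a function of $x$ alone. The indicator of each value of $x$ is a threshold function, so we can cancel this function with $2^{n-s}=o(2^n/n^2)$ more neurons. The resulting sum $\Sigma$ takes values in $[0,2^n]$. It is positive on every covered input and zero on every non-central input of $f^{-1}(0)$.

By Lemma 3.2, the uncovered positive inputs form a union of $o(2^n/n^2)$ sections. The same holds for the central inputs of $f^{-1}(0)$. Add the indicators of the former sections to $\Sigma$ with weight $1$, and those of the latter with weight $-2^n$. On the cube, each such indicator is a difference of two threshold neurons.

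The new sum is positive on $f^{-1}(1)$ and nonpositive on $f^{-1}(0)$, so thresholding it at zero computes $f$. The width is at most the bound (12) plus $o(2^n/n^2)$, and $\eta$ is arbitrary. Remark 2.4 gives the matching lower bound on $\mathrm{wd}(n)$. ∎
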